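# THE NUMBER OF "TRIANGULAR EXCHANGES" NEEDED TO JOIN TWO BASES OF A MATROID

Claude

*Autonomous unpublished manuscript*

## Abstract

Several elements of a matroid base may be exchanged at once if their pattern of incidence with the fundamental circuits is triangular. It is shown that $O(\log r)$ such exchanges join any two bases of a regular matroid of rank $r$, that this order is necessary already for some planar graphs, and that some binary matroids require $r^{1-o(1)}$.

## Introduction

Augmenting-path methods for matroid problems exchange many elements of an independent set simultaneously. In their solution of the independent assignment problem, Iri and Tomizawa [1, Lemma 2] showed that such an exchange is legitimate whenever the relevant part of the "incidence function" is triangular (see also Krogdahl [2]). They also showed that the reverse exchange is again triangular [1, Lemma 4]. Triangular exchanges thus define a distance between the bases of a matroid. This distance does not seem to have been studied, and the only earlier bound we know is the rank $r$, which comes from exchanging one element at a time.

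In this paper we determine its largest order of magnitude for planar graphs, for all graphs and for regular matroids. In each case the answer is $\Theta(\log r)$. For binary matroids the answer is $r^{1-o(1)}$. Geometrically, the distance is the least number of cubical faces of the base polytope that must be crossed in going from one vertex to another.

The nearest earlier results concern simultaneous moves restricted by a drawing. Bose et al. [3] found that $\Theta(\log n)$ simultaneous flips are needed in the worst case between plane triangulations. For noncrossing spanning trees of a point set, with consecutive trees not crossing each other, an upper bound $O(\log n)$ was given in [4] and a lower bound $\Omega(\log n/\log\log n)$ in [5]; see also [6]. These moves differ from ours. Our upper bound uses Seymour's decomposition [7], which Bérczi, Mátravölgyi and Schwarcz [8] applied to sequences of single symmetric exchanges. Our planar lower bound borrows the idea that iterating a hyperbolic map moves a curve steadily away in the Farey graph (cf. [9]). The binary lower bound borrows the induction on scales familiar from percolation theory.

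Terminology follows [10]. Graphs may have parallel edges, and $\log$ without a subscript has base 2.

## 1. Preliminaries on Matroids

Let $M$ be a matroid on a finite set $E$, with rank function $\rho$ and closure $\mathrm{cl}$. For a base $B$ and elements $u\in B$, $v\notin B$, the incidence function $D(u,v|B)$ of [1] is 1 if $u$ lies on the circuit in $B\cup\{v\}$, and 0 otherwise. A set $X$ is *tight* for $B$ if $B\cap X$ spans $X$. We put
$$\lambda(X)=\rho(X)+\rho(E-X)-\rho(E).$$

The following facts are standard [10].

(I) For $Z\subseteq E$, let $M[B,Z]$ be the restriction of $M/(B-Z)$ to $Z$. It has $B\cap Z$ as a base. For each of its bases $C$, the set $C\cup(B-Z)$ is a base of $M$, and the two incidence functions agree on $Z$. The incidence function of the dual of $M$ at $E-B$ is the transpose of $D(\cdot,\cdot|B)$.

(II) If $M$ is binary, the matrix $D(\cdot,\cdot|B)$ together with an identity matrix represents $M$ over $GF(2)$. For any base $B'$, the submatrix with rows $B-B'$ and columns $B'-B$ is nonsingular.

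(III) The function $\lambda$ does not increase in passing to a minor. We have $\rho(X)-|B\cap X|\le\lambda(X)$, and
$$\rho(I)+\rho(J)-\rho(I\cup J)\le\lambda(X)\qquad(I\subseteq E-X,\ J\subseteq X).$$
In a vector representation, $\lambda(X)$ is the dimension of the intersection of the spans of $X$ and $E-X$.

(IV) The graphic matroids are closed under minors, direct sums, and series and parallel extensions. So are the cographic matroids.

A *cycle* of a binary matroid is a set whose vectors add up to zero. The *sum* of binary matroids on $E_1$ and $E_2$ has ground set $E_1\triangle E_2$. Its cycles are the sets $Z_1\triangle Z_2$ contained in this ground set, where $Z_i$ is a cycle of the $i$-th matroid. We use Seymour's theorem in the form due to Dinitz and Kortsarz [11] (see also [12]).

(V) For every regular matroid $M$ there is a tree of binary matroids such that $M$ results from performing the sums along the edges, in any order. Each node is graphic, cographic, or obtained from the rank-5 matroid $R_{10}$ by deleting elements and adding parallel ones. Nonadjacent nodes are disjoint. Adjacent nodes share nothing, or one element which is a loop in neither, or three elements which form a circuit in both.

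## 2. Statement of the Problem

A *triangular system of order $q$* at a base $B$ consists of distinct elements $u_1,\dots,u_q\in B$ and $v_1,\dots,v_q\notin B$ such that
$$D(u_j,v_j|B)=1\quad(1\le j\le q),\qquad D(u_j,v_i|B)=0\quad(1\le i<j\le q).\tag{2.1}$$
By [1, Lemma 2],
$$B'=(B-\{u_1,\dots,u_q\})\cup\{v_1,\dots,v_q\}\tag{2.2}$$
is a base. We say that it arises from $B$ by a *triangular exchange*, allowing $q=0$. As is well known, (2.1) can be arranged exactly when the bipartite graph defined by $D$ between $B-B'$ and $B'-B$ has a unique perfect matching.

Let $\delta_M(B,B')$ be the least number of triangular exchanges leading from a base $B$ to a base $B'$. An element may enter and leave any number of times. Our problem is:

> to find how large $\Delta(M)=\max_{B,B'}\delta_M(B,B')$ can be for the matroids of rank $r$ in a given class.

A single exchange is triangular, so that $\delta_M(B,B')\le|B-B'|\le r$. The uniform matroid $U_{r,2r}$ has $\Delta=r$, because its incidence functions are identically 1.

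## 3. Chain of Flats associated with a Triangular Exchange

The base polytope is the convex hull of the characteristic vectors $\chi(B)$ of the bases. Its edges correspond to single exchanges, and the description of its faces by chains of sets is well known (see, e.g., [13]). Our first lemma is a simple instance of that description.

**Lemma 1.** For two bases $B$ and $B'$, the following are equivalent.

⟨a⟩ $B'$ arises from $B$ by a triangular exchange.

⟨b⟩ They can be listed as $b_1,\dots,b_r$ and $b'_1,\dots,b'_r$ so that
$$\mathrm{cl}\{b_1,\dots,b_j\}=\mathrm{cl}\{b'_1,\dots,b'_j\}\qquad(1\le j\le r).\tag{3.1}$$

⟨c⟩ Some face of the base polytope containing both is a cube, i.e. a parallelotope.

*Proof:* Given ⟨a⟩, list $B\cap B'$ first, and then the $u_j$'s and the $v_j$'s respectively. By (2.1), $v_i$ is spanned by $(B\cap B')\cup\{u_1,\dots,u_i\}$. Comparing ranks gives (3.1).

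Given ⟨b⟩, denote the flat (3.1) by $F_j$, with $F_0=\mathrm{cl}(\emptyset)$. Both $b_j$ and $b'_j$ lie in $F_j-F_{j-1}$. Give them weight $j$, and give all unlisted elements weight $r+1$. The bases of minimum weight are then exactly the sets containing one element of each $\{b_j,b'_j\}$. They are the vertices of a cube, so ⟨c⟩ holds.

Given ⟨c⟩, the smallest face containing both bases is a cube in which they are opposite. Its edges at $B$ are vectors $\chi(v_j)-\chi(u_j)$ with $u_j\in B$, $v_j\notin B$ and $D(u_j,v_j|B)=1$. They add up to $\chi(B')-\chi(B)$, so these elements are distinct and (2.2) holds. Take weights $w$ minimized exactly on this face, and number the pairs so that $w(u_j)=w(v_j)$ is nondecreasing in $j$. If $D(u_j,v_i|B)=1$ with $i<j$, then $(B-\{u_j\})\cup\{v_i\}$ is a base of weight at most $w(B)$ which is not a vertex of the cube. This is impossible, so (2.1) holds. ∎

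In particular $\delta_M$ is symmetric. The next lemma allows two problems to be solved side by side.

**Lemma 2.** If $X$ is tight for both $B$ and $B'$, then
$$\delta_M(B,B')\le\max\{\delta_{M|X}(B\cap X,B'\cap X),\ \delta_{M/X}(B-X,B'-X)\}.\tag{3.2}$$

*Proof:* Take shortest sequences in $M|X$ and $M/X$, and give them equal length by repeating terms. The unions of corresponding terms are bases of $M$. Two consecutive unions satisfy (3.1) if the lists for $M|X$ are followed by those for $M/X$. ∎

## 4. Triangular Systems in Graphic and Cographic Matroids

**Lemma 3.** Let $M$ be graphic or cographic. If $D(\cdot,\cdot|B)$ has rank $k$ over $GF(2)$, there is a triangular system at $B$ of order at least $k/3$.

*Proof:* Conditions (2.1) are preserved by transposing and reversing the numbering. By (I) we may therefore assume that $B$ is a spanning tree of a connected graph. By (II), some $k$ edges outside $B$ form a forest $Y$. Direct them so that no two have the same tail.

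Root $B$, and name each of its edges after the end farther from the root. Fix a depth-first preorder of the vertices. The "mirror preorder" is obtained by reversing the order of the children of every vertex. Divide the edges $x\to y$ of $Y$ into three classes.

(a) The vertex $y$ precedes $x$ in preorder. Then the tree path between them contains the edge named $x$, and this is its last edge in preorder.

(b) The vertex $y$ follows $x$ and is not a descendant of $x$. Then $y$ precedes $x$ in mirror preorder, and the edge named $x$ is the last edge of the path in that order.

(c) The vertex $y$ is a descendant of $x$. Then the last edge of the path in reversed preorder joins $x$ to a child of $x$.

For each class we have found a linear order on $B$ in which the tree paths have distinct last edges. Take a largest class as the $v_j$'s and these last edges as the $u_j$'s, numbered increasingly. Then (2.1) holds. ∎

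**Theorem 1.** If $M$ is graphic or cographic and $d=|B-B'|\ge1$, then
$$\delta_M(B,B')\le1+\log_{3/2}d.$$

*Proof:* By (II), the incidence matrix of $M[B,B\triangle B']$ has rank $d$. By Lemma 3 and (I), one triangular exchange reduces $|B-B'|$ to at most $2d/3$. Repeat this step. ∎

## 5. Auxiliary Partition associated with a Regular Matroid

**Lemma 4.** A regular matroid $M$ with $n\ge2$ elements has at least one of the following properties.

⟨a⟩ There is a set $X$ with $n/4\le|X|\le n/2$ and $\lambda(X)\le5$.

⟨b⟩ There is a partition of $E$ into nonempty sets $X_1,\dots,X_m$, with $|X_l|\le n/2$ and $\lambda(X_l)\le2$, such that every minor having at most two elements in each $X_l$ is graphic or cographic.

*Proof:* Every element of $E$ lies in exactly one node of the tree in (V). Choose a node $M_0$ such that each branch at $M_0$ contains at most $n/2$ elements of $E$. Let $E_0$ consist of the elements of $E$ in $M_0$, and $E_l$ of those in the $l$-th branch. Let $T_l$ be the set shared by that branch with $M_0$. As parts we take the nonempty sets $E_l$ $(l\ge1)$ and the single elements of $E_0$.

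Represent each node by vectors spanning a space over $GF(2)$. Glue the spaces along the edges of the tree by identifying the two vectors of every shared element. The shared elements satisfy the same linear relations on both sides, so each space embeds in the result. By the definition of the sum, the vectors of $E$ represent $M$. If $V_0$ is the space of $M_0$ and $V_l$ that of the $l$-th branch, then
$$V_l\cap\sum_{k\ne l}V_k=\Gamma_l\subseteq V_0\quad(l\ge1),\qquad\text{where }\Gamma_l=\mathrm{span}(T_l).\tag{5.1}$$
Here $\dim\Gamma_l\le2$, and each nonzero vector of $\Gamma_l$ represents an element of $T_l$. Thus every part has $\lambda\le2$, and every union of parts has $\lambda\le\dim V_0$.

Some union of parts has between $n/4$ and $n/2$ elements: take one part of size at least $n/4$ if there is one, and otherwise add parts until $n/4$ is reached. Hence ⟨a⟩ holds if $\dim V_0\le5$.

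Otherwise $M_0$ is graphic or cographic. Let $N$ be a minor with at most two elements in each part, and let $K$ be the contracted set. Denote images modulo $\mathrm{span}(K)$ by bars, and put $K_l=\mathrm{span}(K\cap E_l)$. By (5.1),
$$V_0\cap\mathrm{span}(K)=K_0+\sum_{l\ge1}(K_l\cap\Gamma_l).$$
This space is spanned by elements of $M_0$. Hence the images of the elements of $M_0$ represent a matroid $\bar M_0$ which, apart from loops, is a contraction of $M_0$.

Again by (5.1), the spaces $\bar V_l$ $(l\ge1)$ are independent modulo $\bar V_0$. Moreover, a vector of $V_l$ whose image lies in $\bar V_0$ belongs to $\Gamma_l+K_l$. Its image is therefore zero or that of an element of $T_l$.

Now let $x\in E_l$ $(l\ge1)$ be an element of $N$. If $\bar x\in\bar V_0$, it is a loop or a copy of an element of $\bar M_0$. If not, it is a coloop of $N$, unless $N$ has a second element $y\in E_l$ with $\bar x+\bar y\in\bar V_0$. In that case every cycle of $N$ contains both or neither of $x,y$. The pair is then either a separate two-element circuit, or a copy of an element of $\bar M_0$ divided into two elements in series. By (IV), $N$ is graphic or cographic. ∎

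For a partition as in ⟨b⟩, put $N_i=M/(X_1\cup\dots\cup X_i)$.

**Lemma 5.** Let $0\le i<j\le m$. Every base $B$ of $N_i$ can be carried, by at most
$$g(j)=9+8\log j$$
triangular exchanges, to a base $B^*$ for which all the sets $X_{i+1}\cup\dots\cup X_l$ $(i<l\le j)$ are tight.

*Proof:* Scan $X_{i+1},\dots,X_m$ in turn. Within $X_l$, scan first the elements of $B$ and then, only if $l\le j$, the other elements. Keep an element whenever it is independent in $N_i$ of those already kept. All of $B$ is scanned, so we obtain a base $B^*$, and the required sets are tight for it.

By the two inequalities in (III), at most two elements of $X_l-B$ are kept and at most two elements of $X_l\cap B$ are rejected. In particular $|B^*-B|\le2j$.

Starting from $C=B$, we exchange elements of $C-B^*$ for elements of $B^*-C$. These two sets only shrink. Each can therefore always be split into two subsets having at most one element in every $X_l$. This splits the nonsingular matrix of (II), of order $d=|C-B^*|$, into four blocks, one of which has rank at least $d/4$.

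By (I), that block is the incidence matrix of a minor with at most two elements in each $X_l$. By Lemmas 4 and 3, it contains a triangular system of order at least $d/12$. Thus each exchange multiplies $d$ by at most $11/12$. Since $(12/11)^8>2$, we reach $B^*$ within $1+8\log(2j)$ exchanges. ∎

## 6. Algorithm for Joining Two Bases of a Regular Matroid

The sequence joining $B$ and $B'$ is built from both ends. If $M$ has at most one element, then $B=B'$. Otherwise we apply Lemma 4 and use one of the following rules.

(i) In case ⟨a⟩, extend $B\cap X$ to a base of $X$ and complete it from $B$. By (III), this base is reached from $B$ by at most five single exchanges. Do the same for $B'$. Solve the problems in $M|X$ and $M/X$ recursively, and combine the solutions by Lemma 2.

(ii) In case ⟨b⟩, number the parts so that $|X_1|\ge\dots\ge|X_m|$, and put
$$j_0=0,\qquad j_k=\min\{m,2^{2^k}\}\quad(k\ge1).$$
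At stage $k$, apply Lemma 5 with $i=j_{k-1}$ and $j=j_k$ to both current bases of $N_{j_{k-1}}$. By Lemma 2, what remains splits into problems in the matroids $N_{l-1}|X_l$ $(j_{k-1}<l\le j_k)$ and a problem in $N_{j_k}$. Solve the former recursively and pass the latter to stage $k+1$. Stop when $j_k=m$.

The later stages are longer, but the parts they release are correspondingly smaller. This is why only one logarithm appears in the total.

**Theorem 2.** If $M$ is regular and $d=|B-B'|\ge1$, then
$$\delta_M(B,B')\le104\log(2d).$$

*Proof:* By (I), applied with $Z=B\triangle B'$, it suffices to show that the algorithm uses at most $104\log n$ exchanges on a regular matroid with $n\ge1$ elements. We use induction on $n$, the case $n=1$ being trivial.

Rule (i) uses at most $10+104\log(3n/4)\le104\log n$ exchanges.

By (3.2), rule (ii) uses at most the largest of the numbers
$$2g(j_1)+\dots+2g(j_k)+104\log|X_l|\qquad(j_{k-1}<l\le j_k).\tag{6.1}$$
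For $h\ge1$ we have $g(j_h)\le9+8\cdot2^h\le13\cdot2^h$. The terms containing $g$ therefore total less than $104\cdot2^{k-1}$. On the other hand,
$$|X_l|\le n/2^{2^{k-1}}.$$
For $k=1$ this is part of Lemma 4, and for $k\ge2$ it follows from $|X_l|\le n/l$. Hence (6.1) is at most $104\log n$. ∎

*Remark 1.* Let $A$ be a nonsingular totally unimodular matrix of order $d$. Applied to $[I\ A]$, Theorem 2 says that $A$ can be inverted by at most $104\log(2d)$ block pivots, each on a submatrix of the current tableau that is triangular up to the order of its rows and columns.

## 7. Proof of the Lower Bound for Planar Graphs

The aim of this section is to show that the order in Theorems 1 and 2 cannot be improved (Theorem 3). To each spanning tree of a certain planar graph we attach homology classes of a torus, and we show that a triangular exchange changes them only slightly.

Identify the homology class $(a,b)$ of the torus $\mathbb R^2/\mathbb Z^2$ with the number $\alpha=a+b\sqrt2$, and write $\bar\alpha=a-b\sqrt2$. The algebraic intersection number of two classes is, up to sign, the determinant $\det(\alpha,\beta)$ of their coordinates.

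For $k\ge1$, let
$$\gamma=(1+\sqrt2)^k=p+q\sqrt2 .$$
Since $p^2-2q^2=\pm1$, the integers $p,q$ are coprime and $q\le p\le2q$. Draw on the torus the four circles
$$y\equiv\pm\tfrac14,\qquad qx-py\equiv\pm\tfrac14\pmod1.\tag{7.1}$$
Suitably directed, the first two have class $1$ and the last two have class $\gamma$. Each of the first two meets each of the last two in $q$ points. Let $\tilde G$ be the graph formed by these $4q$ points and the arcs between them.

The involution $z\mapsto-z$ interchanges the two circles of each pair and has no fixed point on them. The quotient of the torus by this involution is a sphere. Hence the quotient $G$ of $\tilde G$ is a planar graph on $2q$ vertices, and $\tilde G\to G$ is a two-sheeted covering. The two pairs of circles project to two Hamiltonian cycles of $G$. Deleting one edge from each gives spanning trees $T$ and $T'$, respectively.

We write $\tilde H$ for the inverse image of a subgraph $H$ of $G$. The inverse image of a tree consists of two disjoint trees.

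**Definition 1.** A nonzero class is *short* for a spanning tree $S$ of $G$ if it is the class of a closed walk in $\tilde G$ which traverses edges outside $\tilde S$ at most eight times.

The circles (7.1) show that $1$ is short for $T$ and $\gamma$ is short for $T'$.

**Lemma 6.** If $S'$ arises from $S$ by a triangular exchange, some class is short for both.

*Proof:* List $S$ and $S'$ as in (3.1). Start from the edgeless spanning subgraph $H_0$ of $G$, and obtain $H_j$ by adding $b_j$ and $b'_j$ to $H_{j-1}$. When the lists are exhausted, continue by adding the remaining edges of $G$ one at a time. By (3.1), every component of every $H_j$ has one spanning tree contained in $S$ and another contained in $S'$.

Take the first $j$ for which $\tilde H_j$ contains a closed walk of nonzero class. It then contains a simple cycle $Z$ of nonzero class $\alpha$. This cycle consists of at most four edges outside $\tilde H_{j-1}$ and at most four paths in $\tilde H_{j-1}$.

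The vertices of a component of $\tilde H_{j-1}$ are covered by at most two trees of $\tilde S\cap\tilde H_{j-1}$. Each of the paths can therefore be replaced by a path in $\tilde H_{j-1}$ with the same ends and at most one edge outside $\tilde S$. The class does not change, since all closed walks in $\tilde H_{j-1}$ have class zero. Thus $\alpha$ is short for $S$. The same argument, applied to the same $Z$, shows that $\alpha$ is short for $S'$. ∎

**Lemma 7.** Put $\Phi(\alpha)=\log|\alpha/\bar\alpha|$. If $\alpha$ and $\beta$ are short for the same tree $S$, then
$$|\Phi(\alpha)-\Phi(\beta)|\le16.\tag{7.2}$$

*Proof:* Contract each of the two trees of $\tilde S$ to a point. This leaves the surface and the intersection numbers unchanged. Each of $\alpha,\beta$ is now a sum of classes of simple cycles of total length at most eight. Two simple cycles of an embedded graph can be displaced so as to cross at most once for each common vertex. Their intersection number is thus at most the product of their lengths in absolute value. Hence $|\det(\alpha,\beta)|\le64$.

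Put $\xi=|\alpha\bar\beta|$ and $\eta=|\bar\alpha\beta|$, and assume by symmetry that $\xi\ge\eta$. Since $\alpha\bar\alpha$ and $\beta\bar\beta$ are nonzero integers, $\xi\eta\ge1$. Also
$$\xi-\eta\le|\alpha\bar\beta-\bar\alpha\beta|=2\sqrt2\,|\det(\alpha,\beta)|<182 .$$
If $\eta\ge1$, then $\xi/\eta\le183$. If $\eta<1$, then $\xi/\eta\le\xi^2\le183^2$. In both cases $\log(\xi/\eta)\le16$, which is (7.2). ∎

**Theorem 3.** For every $r\ge1$ there is a connected planar graph on $r+1$ vertices whose matroid satisfies
$$\Delta\ge\tfrac18\log r-2.$$

*Proof:* Let $T=S_0,\dots,S_s=T'$ be joined by triangular exchanges. By Lemma 6, choose $\alpha_i$ short for both $S_{i-1}$ and $S_i$ $(1\le i\le s)$, and put $\alpha_0=1$, $\alpha_{s+1}=\gamma$. Consecutive $\alpha_i$'s are short for a common tree. Since $|\gamma\bar\gamma|=1$, Lemma 7 gives
$$16(s+1)\ge\Phi(\gamma)-\Phi(1)=2\log\gamma\ge2\log(2q).$$
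Choose $k$ largest with $2q\le r+1$. Increasing $k$ by one replaces $q$ by $p+q\le3q$, so $2q>r/3$, and hence $s\ge\frac18\log r-2$. Finally, add pendant edges to reach $r+1$ vertices. They belong to every base and do not affect distances. ∎

## 8. Proof of the Lower Bound for Binary Matroids

We now show that a random binary matroid has, with positive probability, two bases at almost the greatest possible distance (Theorem 4). A large triangular exchange places many cycles inside a set of fewer than $r$ elements, which is unlikely. The difficulty is that a sequence of exchanges may use the same cycles repeatedly.

Let $|E|=2r$, and let $M$ be represented by a uniformly random $r\times2r$ matrix over $GF(2)$. Any $d$ prescribed linearly independent vectors of $GF(2)^E$ are all cycles with probability $2^{-rd}$. Let $V(S)$ denote the space of cycles contained in $S\subseteq E$.

**Definition 2.** Regard the subsets of $E$ as the vertices of a hypercube, adjacent when they differ in one element. A family $\mathcal S$ of subsets is *connected* if it induces a connected subgraph. We put
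$$W_i(\mathcal S)=\sum_{S\in\mathcal S,\ |S|\le r-i}V(S),\qquad \nu_a(\mathcal S)=\sum_{i=1}^a\dim W_i(\mathcal S).$$

**Lemma 8.** Let $\kappa\ge r$ be an integer. With probability at least $1-2^{\kappa(8-\log r)}$, every connected family of at most $\kappa$ sets satisfies
$$\nu_r(\mathcal S)\le6\kappa\log r.\tag{8.1}$$

*Proof:* Fix $\mathcal S$. Build a basis of $W_1$ by extending bases successively through $W_r\subseteq\dots\subseteq W_1$. At $W_i$ we may use cycles contained in members of size exactly $r-i$. We obtain linearly independent cycles, $d_S$ of them assigned to and contained in the member $S$, such that
$$\nu_r(\mathcal S)=x,\qquad\text{where }x=\sum_{S\in\mathcal S,\ |S|<r} d_S\,(r-|S|).$$
For prescribed numbers $d_S$, such cycles exist with probability at most $\prod_S2^{(|S|-r)d_S}=2^{-x}$. If $x>6\kappa\log r$, then
$$2^{-x}\le 2^{-3\kappa\log r}\prod_S2^{-d_S/2}.$$
Summing over all choices of the $d_S$'s, we see that $\mathcal S$ violates (8.1) with probability at most $2^{-3\kappa\log r}4^\kappa$.

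A connected family of at most $\kappa$ sets is the range of a walk of $2\kappa$ steps, if pauses are allowed. There are therefore at most $2^{2r}(2r+1)^{2\kappa}\le2^{6\kappa+2\kappa\log r}$ such families. Multiplying the two estimates proves the lemma. ∎

The next lemma holds for any binary matroid of rank $r$ on $E$. Fix integers $c\ge1$ and $m\ge2$, and put $a_\ell=c(3m)^\ell$.

Consider a sequence of $s$ triangular exchanges. Perform the pairs $(u_j,v_j)$ of each exchange one at a time, obtaining bases $B_0,\dots,B_N$. Call a time $t$ *slow* if the passage from $B_t$ to $B_{t+1}$ belongs to an exchange of order less than $3c$. Let $\sigma(t,t')$ be the number of slow times in $[t,t')$. Then
$$\sigma(0,N)\le3cs.\tag{8.2}$$

**Lemma 9.** Let $\ell\ge0$ and $|B_N-B_t|\ge a_{\ell+1}$. Then there are a time $t'$ with $t<t'\le N$ and a connected family $\mathcal S$ containing $B_t$ and $B_{t'}$ such that
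$$\Big|\bigcup\mathcal S\Big|\le r+a_{\ell+1},\qquad|\mathcal S|\le5m\,a_{\ell+1},\tag{8.3}$$
$$\nu_{a_\ell}(\mathcal S)+c^2\sigma(t,t')\ge m^\ell c^2.\tag{8.4}$$

*Proof by induction on $\ell$:*

⟨1: The case $\ell=0$⟩ Take $t'=t+1$, and let $\mathcal S$ be a shortest path in the hypercube from $B_t$ to $B_{t+1}$. This suffices if $t$ is slow.

Otherwise $B_t$ consists of one element from each pair $\{b_j,b'_j\}$ of (3.1), for an exchange of order at least $3c$. The opposite choice from each pair generates the same flats. By Lemma 1 there is thus a triangular system at $B_t$ of order at least $3c$. Put
$$S=(B_t-\{u_{c+1},\dots,u_{3c}\})\cup\{v_1,\dots,v_c\}.$$
This set has $r-c$ elements and contains the $c$ linearly independent fundamental circuits of $v_1,\dots,v_c$. Add to $\mathcal S$ a shortest path from $B_t$ to $S$. Then $\nu_c(\mathcal S)\ge c^2$, $|\mathcal S|\le3c+3$ and $|\bigcup\mathcal S|\le r+c+1$, as required.

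⟨2: Construction for $\ell\ge1$⟩ Write $a=a_{\ell-1}$ and $z=a_\ell=3ma$, so that $a_{\ell+1}=3mz$. Starting with $Q_0=B_t$ and $t'_0=t$, we construct times $t'_j$ and increasing sets $Q_j\supseteq B_{t'_j}$ with $|Q_j|\le r+3jz$, for $j=1,\dots,m$.

The number $|B_\tau-Q_{j-1}|$ is zero at $\tau=t'_{j-1}$ and changes by at most one at each step. At $\tau=N$ it is at least $3mz-3(j-1)z\ge3z$. Choose $t_j>t'_{j-1}$ at which it equals $2z$. Then
$$|B_N-B_{t_j}|\ge|B_N-Q_{j-1}|-2z\ge z,$$
so the induction hypothesis at $t_j$ supplies a time $t'_j$ and a family $\mathcal S_j$. Put
$$U_j=\bigcup\mathcal S_j,\qquad Q_j=Q_{j-1}\cup U_j,\qquad I_j=Q_{j-1}\cap U_j.$$
The set $U_j$ consists of $B_{t_j}$ and at most $z$ other elements. Hence
$$|Q_j|\le|Q_{j-1}|+3z,\qquad|I_j|\le r-z,\qquad|I_j\triangle B_{t_j}|\le3z.\tag{8.5}$$

Let $t'=t'_m$. Let $\mathcal S$ consist of all the $\mathcal S_j$, together with shortest paths from $B_t$ to each $B_{t_j}$ and from each $B_{t_j}$ to $I_j$. This family is connected and its union is $Q_m$. Its size is at most
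$$1+m(5mz+6mz+3z)\le15m^2z.$$
This proves (8.3).

⟨3: Verification of (8.4)⟩ Let $k=\max_j\dim V(I_j)$. A cycle lying both in $W_i(\mathcal S_j)$ and in $\sum_{h<j}W_i(\mathcal S_h)$ is contained in $I_j$. Therefore
$$\dim W_i(\mathcal S)\ge\sum_j\dim W_i(\mathcal S_j)-mk\qquad(1\le i\le a).$$
On the other hand, each $I_j$ belongs to $\mathcal S$, so (8.5) gives
$$\dim W_i(\mathcal S)\ge k\qquad(a<i\le z).$$
Adding these inequalities, and using $z=3ma$, we obtain
$$\nu_z(\mathcal S)\ge\sum_j\nu_a(\mathcal S_j)-mak+(z-a)k\ge\sum_j\nu_a(\mathcal S_j).$$
The intervals $[t_j,t'_j)$ are disjoint, so (8.4) follows by summing the induction hypotheses. ∎

**Theorem 4.** For every sufficiently large $r$ there is a binary matroid of rank $r$ on $2r$ elements with
$$\Delta\ge r\cdot2^{-17\sqrt{\log r}}.$$

*Proof:* Put $m=\lceil2^{\sqrt{\log r}}\rceil$, $c=m^6$ and $\kappa=5mr$. A random square matrix over $GF(2)$ is nonsingular with probability greater than $1/4$. So, with probability greater than $1/16$, the first $r$ columns and the last $r$ columns are bases $B$ and $B'$. By Lemma 8, for large $r$ we can choose the matrix so that (8.1) holds as well.

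Let $\ell\ge0$ be largest with $a_{\ell+1}\le r$; it exists for large $r$. Then $\ell+1\le\log r/\log m\le\log m$, and hence $3^{\ell+2}\le m^2$ for large $r$. From $a_{\ell+2}>r$ we get
$$m^\ell>r/m^{10},\qquad m^\ell c^2>rm^2.$$

Take any sequence of $s$ triangular exchanges from $B$ to $B'$, and apply Lemma 9 at $t=0$. The resulting family has at most $\kappa$ members. For large $r$, (8.1) gives
$$\nu_{a_\ell}(\mathcal S)\le30mr\log r\le\tfrac12m^\ell c^2 .$$
By (8.4) and (8.2), $3cs\ge m^\ell/2$. Hence
$$s\ge\frac{r}{6m^{16}}\ge r\cdot2^{-17\sqrt{\log r}}$$
for large $r$. ∎

*Remark 2.* Theorems 2 and 3 determine the order of the largest $\Delta$ for every class lying between the matroids of planar graphs and the regular matroids; the constants have not been optimized. For binary matroids, Theorem 4 and the bound $\Delta\le r$ determine the exponent of $r$, but leave the exact order open.

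## References

[1] M. Iri and N. Tomizawa: An Algorithm for Finding an Optimal "Independent Assignment". *Journal of the Operations Research Society of Japan*, Vol. 19 (1976), pp. 32–57.

[2] S. Krogdahl: The Dependence Graph for Bases in Matroids. *Discrete Mathematics*, Vol. 19 (1977), pp. 47–59.

[3] P. Bose, J. Czyzowicz, Z. Gao, P. Morin and D. R. Wood: Simultaneous Diagonal Flips in Plane Triangulations. *Journal of Graph Theory*, Vol. 54 (2007), pp. 307–330.

[4] O. Aichholzer, F. Aurenhammer and F. Hurtado: Sequences of Spanning Trees and a Fixed Tree Theorem. *Computational Geometry*, Vol. 21 (2002), pp. 3–20.

[5] K. Buchin, A. Razen, T. Uno and U. Wagner: Transforming Spanning Trees: A Lower Bound. *Computational Geometry*, Vol. 42 (2009), pp. 724–730.

[6] T. L. Nichols, A. Pilz, C. D. Tóth and A. N. Zehmakan: Transition Operations over Plane Trees. arXiv:1810.02839.

[7] P. D. Seymour: Decomposition of Regular Matroids. *Journal of Combinatorial Theory, Series B*, Vol. 28 (1980), pp. 305–359.

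[8] K. Bérczi, B. Mátravölgyi and T. Schwarcz: Reconfiguration of Basis Pairs in Regular Matroids. arXiv:2311.07130.

[9] H. A. Masur and Y. N. Minsky: Geometry of the Complex of Curves I: Hyperbolicity. *Inventiones Mathematicae*, Vol. 138 (1999), pp. 103–149.

[10] J. Oxley: *Matroid Theory*, second edition. Oxford University Press, 2011.

[11] M. Dinitz and G. Kortsarz: Matroid Secretary for Regular and Decomposable Matroids. *SIAM Journal on Computing*, Vol. 43 (2014), pp. 1807–1830.

[12] F. V. Fomin, P. A. Golovach, D. Lokshtanov and S. Saurabh: Covering Vectors by Spaces: Regular Matroids. arXiv:1710.02300.

[13] S. Kim: Flag Enumerations of Matroid Base Polytopes. arXiv:0901.3534.
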